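# An Exact Gain Threshold for Distributed Gaussian Process Based Visual Pursuit with Scalar Gains on Fixed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much gain the cooperative visual pursuit law of Saito et al. (2022) needs. The graph is fixed and strongly connected, a fixed nonempty set of drones sees the target, and the gains are scalar. First, we define a nonlinear eigenvalue $L^*$ of the network. If the Lipschitz constant $L$ of the motion model is below $L^*$ and the initial and prediction errors are small enough, then each drone has an ultimate error proportional to the prediction error. Bounds on the error angles along the trajectory are proved rather than assumed. Second, for every such network and every $L>L^*$, we construct arbitrarily accurate Gaussian process experts for which the estimation error stays above a fixed constant. Third, we show that the factor of order $\sqrt n$ in the earlier gain condition for $n$ drones can be replaced by $2+3\log(1+L/k_s)$, where $k_s$ is the consensus gain. This logarithm cannot be removed.

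**Keywords:** Visual pursuit, drone networks, product of experts, nonlinear Perron–Frobenius theory.

## 1. Introduction

A team of drones with cameras can follow a target that only some of them see, provided they share their estimates of its pose. Communication delay limits the gains that such a team can use. It is therefore useful to know which gain conditions are really needed.

In passivity-based pursuit, the target velocity was first treated as a disturbance (Hatanaka et al., 2015). It was later learned by a Gaussian process (GP), for one camera (Omainska et al., 2021) and for a network with a common dataset (Yamauchi et al., 2021).

The closest work is Saito et al. (2022). Each drone there holds its own dataset, and neighboring predictions are fused by a product of experts (Deisenroth and Ng, 2015). Their Theorem 6 gives an ultimate bound with high probability when

$$\lambda_0>\tfrac{\pi}{2}\lambda_PL_\mu,\qquad \lambda_P=\tfrac{1+\sqrt n}{2}. \tag{1}$$

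Here $\lambda_0$ is the smallest eigenvalue of a grounded Laplacian and $L_\mu$ is the Lipschitz constant of the posterior means. That theorem concerns undirected graphs and rotations about one axis. It assumes that all error angles stay below $\pi/2$, and its bound is governed by the least accurate expert.

Distributed GPs have also been used to learn the agents' own dynamics (Yang et al., 2021; Dai et al., 2023). Dai et al. (2026) allow neighbors to predict at different query points, and Yang et al. (2026) combine distributed GPs with discrete-time observers. These works give sufficient conditions for bounded errors. To our knowledge, no necessary condition is known for the pursuit law. The difficulty is that every expert is evaluated at its owner's pose estimate, so fusion passes estimation errors between drones with weights that depend on the data.

In this paper, we keep the control law and analyze it by a comparison principle. For scalar gains, a fixed visibility set and a fixed strongly connected graph, we make three contributions.

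(i) Below a threshold $L^*$, we prove an ultimate bound for each drone, under an explicit smallness condition on the initial and prediction errors (Theorem 6). Directed graphs and full three-dimensional rotations are allowed, and the bound can be expressed through the best neighboring expert.

(ii) Above $L^*$, no ultimate bound that vanishes with the prediction error is valid for all targets and datasets (Theorem 7).

(iii) We replace the factor $\sqrt n$ in (1) by a logarithm of $L/k_s$ (Theorem 8), which is of optimal order (Section 4.2).

For general diagonal gains on undirected graphs, we also remove the factor $\sqrt n$, keeping the angle assumption (Proposition 9).

## 2. Problem Setting

### 2.1 Rigid Body Motion and Network

The target has label $0$ and the drones form the set $\mathcal V=\{1,\dots,n\}$. Poses $g=(p,R)$ belong to a group $G$. It is either $SE(3)$ or the subgroup with rotations about the vertical axis, as in Saito et al. (2022). In the latter case, the horizontal components of all angular velocities are zero and are omitted. Each body obeys $\dot g_{wi}=g_{wi}\hat V^b_{wi}$.

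If $R$ has angle $\theta(R)\in[0,\pi]$ and unit axis $\xi$, we write

$$\mathrm{sk}(R)=\xi\sin\theta(R),\qquad \mathrm{vec}(g)=\begin{bmatrix}p\\ \mathrm{sk}(R)\end{bmatrix},\qquad \mathrm{Ad}_R=\mathrm{diag}(R,R).$$

Poses and velocities are measured by

$$\mathrm{dist}(g,g')=\max\{\|p-p'\|,\theta(R^TR')\},\qquad |(v,\omega)|_*=\max\{\|v\|,\|\omega\|\}.$$

Lipschitz constants refer to $\mathrm{dist}$. Inequalities between vectors are entrywise.

**Assumption 1.** The target has body velocity $V(g_{w0})=(v^b,\omega^b)$, and its pose stays in a compact set $\mathcal X\subset G$.

Drone $i$ receives information from the set $\mathcal N_i$, and $\bar{\mathcal N}_i=\mathcal N_i\cup\{i\}$. The Laplacian is given by $(\mathcal Lz)_i=\sum_{j\in\mathcal N_i}(z_i-z_j)$.

**Assumption 2.** The graph is fixed and strongly connected. It may be directed.

### 2.2 Online Data: Visual Measurements

Drone $i$ keeps an estimate $\bar g_i=(\bar p_i,\bar R_i)$ of $g_{w0}$. We put $v_i=1$ if it sees the target and $v_i=0$ otherwise. As in Saito et al. (2022), a drone with $v_i=1$ is taken to recover its estimation error exactly from the image.

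**Assumption 3.** The set $\{i:v_i=1\}$ is fixed and nonempty.

For gains $k_{ci},k_{ei},k_s>0$, define

$$q_i=\frac{k_{ei}}{k_{ci}+k_{ei}},\qquad d_i=v_ik_{ei}(1-q_i),\qquad H=k_s\mathcal L+\mathrm{diag}(d_i).$$

The matrix $H$ is an irreducibly diagonally dominant M-matrix, so the following is standard (Berman and Plemmons, 1994).

**Lemma 1.** All entries of $H^{-1}$ are positive. The eigenvalue $\lambda_H$ of $H$ with smallest real part is real and positive, and it has positive left and right eigenvectors.

### 2.3 Offline Training Data

Drone $j$ holds finitely many samples $y=V(g)+\epsilon$ at fixed poses. The noise variables are independent, with $\epsilon_l\sim\mathcal N(0,\sigma_{nl}^2)$ and $\sigma_{nl}>0$. For component $l$, the drone uses an SE-ARD kernel $k_l^{(j)}$ with fixed hyperparameters. We take the entries of $(p,R)$ as inputs, so that the kernel is smooth on $G$. Every function in its reproducing kernel Hilbert space (RKHS) is then bounded and Lipschitz, with constants proportional to its norm.

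**Assumption 4.** Each $V_l$ has norm at most $B$ in the RKHS of each $k_l^{(j)}$.

Assumptions 1–4 hold throughout.

### 2.4 Control Objective

Let $g_{di}$ be the constant desired relative pose. The estimation and control errors are

$$g_{ei}=\bar g_i^{-1}g_{w0}=(p_{ei},R_{ei}),\qquad g_{ci}=g_{di}^{-1}g_{wi}^{-1}\bar g_i=(p_{ci},R_{ci}).$$

Their angles are $\theta_{ei}$ and $\theta_{ci}$. The vector $e$ stacks all $e_{ei}=\mathrm{vec}(g_{ei})$ and $e_{ci}=\mathrm{vec}(g_{ci})$. With observer input $u_{ei}$ and control input $u_{ci}$, we have $\dot{\bar g}_i=-\bar g_i\hat u_{ei}$ and

$$\dot g_{ei}=\hat u_{ei}g_{ei}+g_{ei}\hat V(g_{w0}),\qquad \dot g_{ci}=\hat u_{ci}g_{ci}-g_{ci}\hat u_{ei}. \tag{2}$$

Under the control law below, $e$ is bounded for all positive scalar gains (Lemma 4). The meaningful objective is therefore a bound on $\limsup_{t\to\infty}\|e(t)\|$ that tends to zero with the prediction error, as the bound of Saito et al. (2022) does.

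## 3. Visual Pursuit Control with Distributed Gaussian Process

### 3.1 Distributed GP

Let $\mu_l^{(j)}$ and $\sigma_l^{(j)}$ be the posterior mean and standard deviation of expert $j$ for component $l$. The noise variance is positive, so $\sigma_l^{(j)}>0$. The product-of-experts prediction of drone $i$ is

$$\mu_l^{poe(i)}=\sum_{j\in\bar{\mathcal N}_i}w_{ilj}\,\mu_l^{(j)}(\bar g_j),\qquad w_{ilj}=\frac{\sigma_l^{(j)}(\bar g_j)^{-2}}{\sum_{j'\in\bar{\mathcal N}_i}\sigma_l^{(j')}(\bar g_{j'})^{-2}}. \tag{3}$$

We denote its linear and angular parts by $\mu_v^{(i)}$ and $\mu_\omega^{(i)}$.

### 3.2 Bound on Prediction Error

The next lemma follows from Abbasi-Yadkori (2012, Theorem 3.11) and a union bound over experts and components.

**Lemma 2.** Let $\delta\in(0,1)$, let $\mathcal K_l^{(j)}$ be the Gram matrix, and put

$$\beta_l^{(j)}=B+\Big(\log\det\big(I+\sigma_{nl}^{-2}\mathcal K_l^{(j)}\big)+2\log\tfrac{6n}{1-\delta}\Big)^{1/2}.$$

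With probability at least $\delta$, we have $|V_l(g)-\mu_l^{(j)}(g)|\le\beta_l^{(j)}\sigma_l^{(j)}(g)$ for all $j$, $l$ and $g\in G$.

Put $\varepsilon_j=\mathrm{dist}(\bar g_j,g_{w0})$ and $M_i(z)=\max_{j\in\bar{\mathcal N}_i}z_j$. The stability analysis uses an inequality of the form

$$E_i:=|V(g_{w0})-\mu^{poe(i)}|_*\le\Delta_i+L\,M_i(\varepsilon),\qquad i\in\mathcal V. \tag{4}$$

We write $\Delta=(\Delta_i)_i$ and $\bar\Delta=\max_i\Delta_i$.

Part (a) below is a local form of Saito et al. (2022, Lemma 3). Part (b) is a variant of the precision-weighted bounds of Dai et al. (2023, 2026).

**Lemma 3.** On the event of Lemma 2, the following hold.

(a) Inequality (4) holds for all estimates, with

$$L=\big|(\max_j\mathrm{Lip}\,\mu_l^{(j)})_l\big|_*,\qquad \Delta_i=\sup_{g\in\mathcal X}\big|(\max_{j\in\bar{\mathcal N}_i}\beta_l^{(j)}\sigma_l^{(j)}(g))_l\big|_*.$$

(b) Let $\rho>0$ and $\beta=\max_{j,l}\beta_l^{(j)}$. Let $\bar\sigma_l^{(j)}(g)$ be the maximum of $\sigma_l^{(j)}$ within distance $\rho$ of $g$. Whenever all $\varepsilon_j\le\rho$, inequality (4) holds with

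$$L=\big|(\mathrm{Lip}\,V_l)_l\big|_*,\qquad \Delta_i=\frac{1+\sqrt{|\bar{\mathcal N}_i|}}{2}\,\beta\,\sup_{g\in\mathcal X}\big|(\min_{j\in\bar{\mathcal N}_i}\bar\sigma_l^{(j)}(g))_l\big|_*.$$

*Proof.* For (a), split $V_l(g_{w0})-\mu_l^{(j)}(\bar g_j)$ at $\mu_l^{(j)}(g_{w0})$ and average with the weights (3).

For (b), split it at $V_l(\bar g_j)$. With $\sigma_j=\sigma_l^{(j)}(\bar g_j)$, the error in component $l$ is at most

$$(\mathrm{Lip}\,V_l)\,M_i(\varepsilon)+\beta\,\frac{\sum_j\sigma_j^{-1}}{\sum_j\sigma_j^{-2}}.$$

For $t\in\mathbb R^m$ and any index $j_0$, the quadratic form $t_{j_0}\sum_jt_j$ has largest eigenvalue $(1+\sqrt m)/2$. Hence

$$t_{j_0}\sum_jt_j\le\tfrac{1+\sqrt m}{2}\|t\|^2. \tag{5}$$

Apply (5) to $t_j=\sigma_j^{-1}$, and use $\sigma_{j_0}\le\bar\sigma_l^{(j_0)}(g_{w0})$ for the best $j_0$. ∎

The bound in (b) is small when, near each target pose, some neighbor has small variance. This covers experts trained on different regions.

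### 3.3 Control Law

The law of Saito et al. (2022) reads

$$\begin{aligned}
u_{ci}&=-K_{ci}e_{ci}-\mathrm{Ad}_{R_{ci}}a_i,\\
u_{ei}&=-v_iK_{ei}(e_{ei}-\mathrm{Ad}_{R_{ci}^T}e_{ci})-a_i,\\
a_i&=k_s\sum_{j\in\mathcal N_i}\mathrm{vec}(\bar g_i^{-1}\bar g_j)+\mathrm{Ad}_{R_{ei}}\mu^{poe(i)}.
\end{aligned} \tag{6}$$

Their matrix $N_i$ is printed without the transpose on $R_{ci}$. We include it because their passivity identity requires it. Except in Proposition 9, the gains are scalar: $K_{ci}=k_{ci}I$ and $K_{ei}=k_{ei}I$.

We measure estimation angles by $\varphi(\theta)=2\tan(\theta/2)$, which is twice the length of the Rodrigues vector. That vector is used to analyze attitude observers by Berkane and Tayebi (2016). We have

$$\theta\le\varphi(\theta),\qquad \varphi'=1+\varphi^2/4,\qquad \varphi'(\theta)\sin\theta=\varphi(\theta). \tag{7}$$

Put $X_i=\|p_{ei}\|$, $Y_i=\|p_{ci}\|$, $\Phi_i=\varphi(\theta_{ei})$ and $r_i=\max\{X_i,\Phi_i\}$. Then $\varepsilon_i\le r_i$. We write $D^+$ for the upper right derivative.

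**Lemma 4.** Solutions of (2), (6) exist for all $t\ge0$, and $X_i,Y_i$ are bounded. While all error angles are at most $\pi/2$,

$$D^+X_i\le-k_s(\mathcal LX)_i-v_ik_{ei}(X_i-Y_i)+E_i, \tag{8a}$$

$$D^+Y_i\le-(k_{ci}+v_ik_{ei})Y_i+v_ik_{ei}X_i, \tag{8b}$$

$$D^+\Phi_i\le-k_s(\mathcal L\Phi)_i-v_ik_{ei}\varphi'(\theta_{ei})(\sin\theta_{ei}-\sin\theta_{ci})+\varphi'(\theta_{ei})E_i, \tag{8c}$$

$$D^+\theta_{ci}\le-(k_{ci}+v_ik_{ei})\sin\theta_{ci}+v_ik_{ei}\sin\theta_{ei}. \tag{8d}$$

*Proof.* Let $x_i=\bar R_ip_{ei}=p_{w0}-\bar p_i$ and $y_i=\bar R_iR_{ci}^Tp_{ci}$. By (2), the pose $\bar g_ig_{ci}^{-1}$ has body velocity $-u_{ci}$, and its position is $\bar p_i-y_i$. Substituting (6) gives

$$\begin{aligned}
\dot x_i&=k_s\sum_{j\in\mathcal N_i}(x_j-x_i)-v_ik_{ei}(x_i-y_i)+R_{w0}(v^b-\mu_v^{(i)}),\\
\dot y_i&=-k_{ci}y_i+v_ik_{ei}(x_i-y_i).
\end{aligned} \tag{9}$$

In each coordinate, the system matrix is the negative of a grounded Laplacian in which every node has a path to a grounded node. It is therefore Hurwitz. The input is bounded and the rotation group is compact, so solutions are global and bounded. Taking norms in (9) gives (8a) and (8b).

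If $\dot R=\hat\omega R$ and $\theta(R)<\pi$, then $D^+\theta(R)=\xi^T\omega$, where $\xi$ is the axis of $R$. At $R=I$ we take $\xi$ along $\omega$. For $R_{ci}$, equations (2) and (6) give

$$\omega=-(k_{ci}+v_ik_{ei})\,\mathrm{sk}(R_{ci})+v_ik_{ei}R_{ci}\,\mathrm{sk}(R_{ei}),$$

which proves (8d). For $R_{ei}$, since $\bar R_i^T\bar R_j=R_{ei}R_{ej}^T$, they give

$$\omega=-k_s\sum_{j\in\mathcal N_i}\mathrm{sk}(R_{ei}R_{ej}^T)-v_ik_{ei}\big(\mathrm{sk}(R_{ei})-\mathrm{sk}(R_{ci})\big)+R_{ei}(\omega^b-\mu_\omega^{(i)}).$$

Only the sum needs further work. Let $R_{ei},R_{ej}$ have angles $a,b$ and axes $\xi_i,\xi_j$, and put $\tau=\xi_i^T\xi_j$. Quaternion multiplication gives

$$-\xi_i^T\mathrm{sk}(R_{ei}R_{ej}^T)=2\big(\cos\tfrac a2\cos\tfrac b2+\tau\sin\tfrac a2\sin\tfrac b2\big)\big(\tau\cos\tfrac a2\sin\tfrac b2-\sin\tfrac a2\cos\tfrac b2\big).$$

This is convex in $\tau$. Its values at $\tau=1$ and $\tau=-1$ are $\sin(b-a)$ and $-\sin(a+b)$, and the first exceeds the second by $2\cos a\sin b\ge0$. Thus

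$$-\xi_i^T\mathrm{sk}(R_{ei}R_{ej}^T)\le\sin(b-a). \tag{10}$$

Finally, with $t_a=\tan(a/2)$ and $t_b=\tan(b/2)$,

$$\varphi'(a)\sin(b-a)=2(t_b-t_a)-\frac{2t_b(t_b-t_a)^2}{1+t_b^2}\le\varphi(b)-\varphi(a).$$

This proves (8c). ∎

### 3.4 Stability Analysis

We define the threshold by

$$L^*=\sup\{\ell\ge0:\ Hz\ge\ell M(z)\ \text{for some }z>0\}. \tag{11}$$

It depends only on the graph, the visibility set and the gains. For fixed $\ell$, the condition in (11) is a linear feasibility problem.

Formula (11) is of Collatz–Wielandt type. The next lemma is an instance of nonlinear Perron–Frobenius theory (Lemmens and Nussbaum, 2012), and we include its short proof.

**Lemma 5.** We have $0<L^*\le\lambda_H$. Moreover, for $\ell\ge0$:

(a) If $\ell<L^*$ and $f\ge0$, then $Hb=\ell M(b)+f$ has a unique solution $b\ge0$. Every $r\ge0$ with $Hr\le\ell M(r)+f$ satisfies $r\le b$.

(b) If $Hr\le\ell M(r)$ for some nonzero $r\ge0$, then $L^*\le\ell$.

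(c) There is $\zeta>0$ with $H\zeta=L^*M(\zeta)$.

*Proof.* The choice $z=H^{-1}\mathbf 1$ shows $L^*>0$. Multiplying $Hz\ge\ell M(z)\ge\ell z$ by the positive left eigenvector shows $L^*\le\lambda_H$.

For (a), take $\ell'>\ell$ and $z>0$ with $Hz\ge\ell'M(z)$. The map $T(r)=H^{-1}(\ell M(r)+f)$ is monotone. Since $|M(r)-M(r')|\le M(|r-r'|)$, it contracts the norm $\max_i|r_i|/z_i$ by the factor $\ell/\ell'$. Let $b$ be its fixed point. If $r\le T(r)$, then $r\le T^m(r)\to b$.

Part (b) follows from (a) with $f=0$.

For (c), apply Brouwer's theorem to the normalization of $H^{-1}M$ on the simplex. This gives $\zeta>0$ and $\ell>0$ with $H\zeta=\ell M(\zeta)$. By (11) and (b), $\ell=L^*$. ∎

We can now state the main theorem.

**Theorem 6.** Consider (2), (6) with scalar gains under Assumptions 1–4, and suppose that $L<L^*$. Choose $\rho\in(0,2]$ such that $c=1+\rho^2/4$ satisfies $cL<L^*$. Define $b$ and $z$ by

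$$Hb=c\,(LM(b)+\Delta),\qquad Hz=cLM(z)+\mathbf 1. \tag{12}$$

Then $b\le c\bar\Delta z$, and the following hold.

(i) Suppose that a solution satisfies (4), $\Phi_i\le\rho$ and $\theta_{ci}\le\pi/2$ for all $i$ and $t$. Then

$$\limsup_{t\to\infty}r_i\le b_i,\qquad \limsup_{t\to\infty}\max\{Y_i,\sin\theta_{ci}\}\le v_iq_ib_i. \tag{13}$$

In particular, $\limsup_{t\to\infty}\|e\|\le2\|b\|$.

(ii) Suppose that (4) holds whenever all $\varepsilon_j\le\rho$, and let $\rho_0>0$ satisfy

$$\rho_0+c\,(L\rho_0+\bar\Delta)\max_iz_i<\rho. \tag{14}$$

If $r_i(0)\le\rho_0$ and $\mathrm{dist}(g_{ci}(0),I)\le q_i\rho_0/2$ for all $i$, then $r_i(t)<\rho$ and $\theta_{ci}(t)<\pi/2$ for all $t\ge0$, and (13) holds.

With either choice of constants in Lemma 3, the hypothesis on (4) in (ii) holds with probability at least $\delta$.

*Proof.* The inequality $b\le c\bar\Delta z$ follows from Lemma 5(a).

(i) Let $h$ be bounded and locally Lipschitz, and let $h^\infty=\limsup_{t\to\infty}h$. There are times $t_m\to\infty$ with $h(t_m)\to h^\infty$ and $\liminf_m D^+h(t_m)\ge0$. Otherwise, for some $\eta>0$ and all large $t$, the inequality $h\ge h^\infty-\eta$ would force $D^+h\le-\eta$. Then $h$ would eventually remain at most $h^\infty-\eta$, a contradiction.

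Applying this fact to (8b) and (8d) gives

$$Y_i^\infty\le v_iq_iX_i^\infty,\qquad \sin\theta_{ci}^\infty\le v_iq_i\sin\theta_{ei}^\infty. \tag{15}$$

Next apply it to (8a) and (8c). Using (4), (7), (15) and $\varphi'(\theta_{ei})\le c$, we obtain

$$HX^\infty\le F,\qquad H\Phi^\infty\le F,\qquad F:=c\,(LM(r^\infty)+\Delta).$$

The off-diagonal entries of $H$ are nonpositive. Hence $r^\infty=\max\{X^\infty,\Phi^\infty\}$ also satisfies $Hr^\infty\le F$. Lemma 5(a) gives $r^\infty\le b$, and (15) gives the rest of (13).

(ii) By (14), we can choose $\kappa>c(L\rho_0+\bar\Delta)$ such that $\bar r=\rho_0\mathbf 1+\kappa z<\rho\mathbf 1$. Since $H\mathbf 1\ge0$,

$$H\bar r\ge cLM(\bar r)+(\kappa-cL\rho_0)\mathbf 1>c\,(LM(\bar r)+\Delta).$$

Let $H'$ be defined like $H$, with $q_i'\in(q_i,1)$ in place of $q_i$. Take $q_i'$ so close to $q_i$ that $H'\bar r>c(LM(\bar r)+\Delta)$. Put $\bar\theta_i=\varphi^{-1}(\bar r_i)<\pi/2$, and consider the inequalities

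$$X_i<\bar r_i,\qquad \Phi_i<\bar r_i,\qquad Y_i<q_i'\bar r_i,\qquad \theta_{ci}<\arcsin(q_i'\sin\bar\theta_i). \tag{16}$$

They hold at $t=0$, because $\sin\bar\theta_i\ge\bar r_i/2$ by (7).

Suppose that there is a first time at which one of them becomes an equality. The variable concerned is positive and differentiable at that time, so its derivative is nonnegative. There are two cases.

- If it is $Y_i$ or $\theta_{ci}$, then (8b) or (8d) makes the derivative negative, since $q_i'>q_i$.
- If it is $X_i$ or $\Phi_i$, then (8a) or (8c), together with (4) and (7), bounds the derivative by $-(H'\bar r)_i+c(LM_i(\bar r)+\Delta_i)<0$.

Both cases are contradictions. Thus (16) holds for all $t$, and (i) applies. ∎

Condition (14) can be met whenever $\bar\Delta$ is small enough. If all gains are multiplied by a growing factor, then $z\to0$, so that $\rho=2$ and any given $\rho_0<2$ become admissible. This allows initial estimation angles arbitrarily close to $\pi/2$.

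*Remark 1 (the constant $L_\mu$).* Saito et al. (2022) use the distance $(\|p\|^2+\theta^2)^{1/2}$. Their constant satisfies $L_\mu^2=L_v^2+L_\omega^2$, where $L_v$ and $L_\omega$ belong to the linear and angular parts. Dividing all lengths by $s>0$ leaves (8) and $L^*$ unchanged, and Lemma 3(a) then gives $L\le\sqrt{1+s^2}\max\{L_v/s,L_\omega\}$. For $s=L_v/L_\omega$ this equals $L_\mu$; if one part vanishes, we approach $L_\mu$ by a limit in $s$. Hence Theorem 6 applies, in a suitable length unit, whenever $L_\mu<L^*$.

*Remark 2 (drones that do not see the target).* The law (6) contains $R_{ei}$, which is unavailable when $v_i=0$. Suppose that such drones replace $\mathrm{Ad}_{R_{ei}}$ by $I$. The input in (9) becomes $(R_{w0}-\bar R_i)v^b+\bar R_i(v^b-\mu_v^{(i)})$, whose norm is at most $\|v^b\|\theta_{ei}+E_i$. Inequality (8c) is unchanged, because $R_{ei}$ fixes its own axis. Theorem 6 therefore holds for this variant with $L+\sup_{\mathcal X}\|v^b\|$ in place of $L$.

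### 3.5 Necessity of the Gain Condition

The maximum in (4) might seem to be an artifact of the proof. We now show that the product of experts realizes it. This happens when the drones with the worst pose estimates own the best data.

**Theorem 7.** Fix a network satisfying Assumptions 2 and 3, scalar gains, noise variances, and $L>L^*$. There are an SE-ARD kernel, a target satisfying Assumptions 1 and 4, and a constant $c_0>0$ with the following property.

For all $\epsilon_0>0$ and $\delta\in(0,1)$, there are training inputs such that, with probability at least $\delta$:

(a) Inequality (4) holds for all estimates with this $L$ and with $\Delta_i=\epsilon_0$. The constants of Lemma 3(a) are at most $L$ and $\epsilon_0$, and $L_\mu\le L$.

(b) Some solution of (2), (6), with zero initial error angles and $X_i(0),Y_i(0)\le\epsilon_0$, satisfies $\liminf_{t\to\infty}\|p_{ei}(t)\|\ge c_0$ for every $i$.

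*Proof.* Take $\zeta$ from Lemma 5(c). Scale it and number the drones so that $\zeta_1\le\dots\le\zeta_n=1$. Fix $L^*<\ell_1<\ell_2<L$.

*Step 1: the target.* For $\Lambda\ge1$, let

$$k(g,g')=\exp\Big(-\frac{(p_1-p_1')^2}{2}-\frac{(p_2-p_2')^2+(p_3-p_3')^2+\|R-R'\|_F^2}{2\Lambda^2}\Big).$$

Put $V_1(g)=\ell_2\,p_1\,k(g,I)$, and let the other components of $V$ vanish. The function $V_1$ is $\ell_2$ times the derivative of $k(\cdot,g')$ in $p_1'$ at $g'=I$. It lies in the RKHS and is the limit there of difference quotients. Since $V(I)=0$, the target can rest at $I$, and we take $\mathcal X=\{I\}$.

By (9), there is $P\ge1$ such that $X_i(t)\le P$ for all $t$, provided that $X_j(0),Y_j(0)\le1$ and $|\mu^{poe(j)}|_*\le L+1$ for all $j$. This $P$ depends on neither $\Lambda$ nor the data. Let $\mathcal C=\{g:\|p\|\le P\}$.

We have $\mathrm{Lip}\,V_1\le\ell_2(1+O(1/\Lambda))$. Also, $k(g,I)\exp(p_1^2/2)\to1$ uniformly on $\mathcal C$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that $\mathrm{Lip}\,V_1<L$ and $V_1\ge\ell_1p_1$ on $\mathcal C$ for all small $p_1\ge0$. Since $V_1>0$ when $p_1>0$, compactness gives $s_0\in(0,1]$ with

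$$V_1(g)\ge\ell_1\min\{p_1,s_0\}\qquad\text{for }g\in\mathcal C,\ p_1\ge0. \tag{17}$$

Set $c_0=s_0\zeta_1$.

*Step 2: the data.* Let $\eta\in(0,1/2)$. For $j=1,\dots,n$ in turn, let drone $j$ sample each point of a finite set $Z_j\subset\mathcal C$ exactly $m_j$ times, where $I\in Z_j$. We choose first $Z_j$ and then $m_j$ so that:

1. $\sup_{\mathcal C}(\sigma_1^{(j)})^2\le\eta\inf_{\mathcal C}(\sigma_1^{(j')})^2$ for all $j'<j$.
2. With probability at least $1-(1-\delta)/n$, the RKHS norm of $\mu_l^{(j)}-V_l$ is at most $\eta$ for all $l$.
3. $\beta_l^{(j)}\sigma_l^{(j)}(I)\le\eta$ for all $l$.

For property 1, the infimum is positive by continuity. For any $g'\in Z_j$, the variance at $g$ is at most $1-k(g,g')^2/(1+\sigma_{n1}^2/m_j)$. This is uniformly small when $Z_j$ is a fine net and $m_j$ is large.

For property 2, add to $Z_j$ a point close to $I$ on the $p_1$ axis. Then $V_1$ is within $\eta/2$ of the span of $\{k(\cdot,g'):g'\in Z_j\}$. As $m_j\to\infty$, the sample means at these points converge in probability to the true values. Hence $\mu_l^{(j)}$ converges in probability, in the RKHS, to the projection of $V_l$ on this span.

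For property 3, with $Z_j$ fixed we have $\beta_l^{(j)}=O(\sqrt{\log m_j})$ and $\sigma_l^{(j)}(I)\le\sigma_{nl}/\sqrt{m_j}$.

We work on the event that property 2 holds for all $j$. Each $\mu_l^{(j)}-V_l$ then has supremum at most $\eta$ and Lipschitz constant $O(\eta)$. Together with property 3, this proves (a) for small $\eta$. It also gives $|\mu^{poe(i)}|_*\le L+1$.

*Step 3: the solution.* Let $s_1=\min\{s_0,\epsilon_0\}/2$. Start from zero error angles and

$$x_i(0)=-2s_1\zeta_i\,[1\ 0\ 0]^T,\qquad y_i(0)=v_iq_ix_i(0).$$

All estimates then stay in $\mathcal C$. Let $\alpha_i$ and $\gamma_i$ be the first coordinates of $-x_i=\bar p_i$ and $-y_i$.

For $\nu>0$, put $q_i''=k_{ei}/(k_{ci}+k_{ei}+2\nu)$. Choose $\nu$ so small that

$$\nu+k_{ei}(q_i-q_i'')\le(\ell_1-L^*)/2\qquad\text{for all }i.$$

Let $s(t)=\min\{s_1\exp(\nu t),s_0\}$. We claim that, for all $t\ge0$,

$$\alpha_i>s\zeta_i\quad(i\in\mathcal V),\qquad \gamma_i>q_i''s\zeta_i\quad(v_i=1). \tag{18}$$

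This holds at $t=0$. Consider a first time of equality, and note that the left derivative of $s$ is at most $\nu s$.

If $\gamma_i=q_i''s\zeta_i$, then (9) gives $\dot\gamma_i\ge2\nu q_i''s\zeta_i$, which is impossible at a first contact.

Suppose instead that $\alpha_i=s\zeta_i$. Let $j$ be the largest index in $\bar{\mathcal N}_i$, so that $\zeta_j=M_i(\zeta)$. Property 1 gives $w_{i1j}\ge1-n\eta$. By (17), $V_1$ is nonnegative at all estimates and $V_1(\bar g_j)\ge\ell_1s\zeta_j$. Therefore

$$\mu_1^{poe(i)}\ge(1-n\eta)\,\ell_1sM_i(\zeta)-\eta.$$

Using (9), $H\zeta=L^*M(\zeta)$ and $\zeta_i\le M_i(\zeta)$, we obtain

$$\dot\alpha_i-\nu s\zeta_i\ge sM_i(\zeta)\Big(\frac{\ell_1-L^*}{2}-n\eta\ell_1\Big)-\eta.$$

Since $sM_i(\zeta)\ge s_1\zeta_1$, this is positive if $\eta$ was chosen small enough. This is again impossible at a first contact. Thus (18) holds for all $t$. As $s(t)=s_0$ for large $t$, part (b) follows. ∎

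### 3.6 Gain Conditions without the Factor $\sqrt n$

We next compare $L^*$ with $\lambda_H$. The first part takes a power of a positive eigenvector as a supersolution, a device familiar from Hardy inequalities on graphs (Keller et al., 2018).

**Theorem 8.** (a) For every $m>0$,

$$L^*\ge k_s\Big[\Big(1+\frac{\lambda_H}{mk_s}\Big)^{m/(m+1)}-1\Big]. \tag{19}$$

In particular, $L<L^*$ whenever

$$\lambda_H\ge L\,\big(2+3\log(1+L/k_s)\big). \tag{20}$$

(b) Suppose that the graph is undirected, and let $\chi=\min\{\lambda_P,\,1+\sqrt{\lambda_H/k_s}\}$. Then $L^*\ge\lambda_H/\chi$. If $cL\chi<\lambda_H$, the vector $b$ in (12) satisfies

$$\|b\|\le\frac{c\,\|\Delta\|}{\lambda_H-cL\chi}.$$

*Proof.* (a) Let $H\psi=\lambda_H\psi$ with $\psi>0$. Put $\alpha=1/(m+1)$ and $z_i=\psi_i^\alpha$. The function $Q(s)=\alpha s^{1/\alpha}+1-\alpha-s$ is nonnegative for $s\ge0$ and vanishes at $1$. Direct substitution gives

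$$\frac{(Hz)_i}{z_i}=\alpha\lambda_H+(1-\alpha)d_i+k_s\sum_{j\in\mathcal N_i}Q(z_j/z_i)\ge\alpha\lambda_H+k_sQ(s),$$

where $s=M_i(z)/z_i$. By the weighted AM–GM inequality,

$$\frac{\alpha\lambda_H}{k_s}+Q(s)+s=(1-\alpha)\Big(1+\frac{\lambda_H}{mk_s}\Big)+\alpha s^{1/\alpha}\ge\Big(1+\frac{\lambda_H}{mk_s}\Big)^{1-\alpha}s.$$

This proves (19).

The right side of (19) exceeds $L$ exactly when $\lambda_H>mk_s[(1+L/k_s)^{1+1/m}-1]$. For $L>0$, take $m=\log(1+L/k_s)$. Then $(1+L/k_s)^{1/m}<3$ and $mk_s\le L$, so the last expression is less than $2L+3mL$. This proves that (20) suffices.

(b) Let $r\ge0$. By (5), $r^TM(r)\le\lambda_P\|r\|^2$.

Each nonzero $M_i(r)-r_i$ is the increase of $r$ along an edge whose lower endpoint is $i$. Different $i$ give different edges, so $\|M(r)-r\|^2\le r^T\mathcal Lr\le r^THr/k_s$. Consequently,

$$r^TM(r)\le\|r\|^2+\|r\|\,(r^THr/k_s)^{1/2}.$$

Combining both estimates with $\|r\|^2\le r^THr/\lambda_H$ gives

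$$r^TM(r)\le\frac{\chi}{\lambda_H}\,r^THr. \tag{21}$$

Taking $r=\zeta$ yields $L^*\ge\lambda_H/\chi$. Taking $r=b$ yields $(1-cL\chi/\lambda_H)\,b^THb\le c\|b\|\|\Delta\|$, and the bound on $\|b\|$ follows. ∎

On undirected graphs, therefore, $L^*/\lambda_H\to1$ as $\lambda_H/k_s\to0$, uniformly in $n$.

Inequality (21) also sharpens the storage function argument of Saito et al. (2022) for arbitrary positive diagonal gains. Let $\lambda_{Ki}>0$ be the largest constant such that

$$u^TK_{ci}u+v_i(u'-\mathrm{Ad}_{R^T}u)^TK_{ei}(u'-\mathrm{Ad}_{R^T}u)\ge\lambda_{Ki}\big(\|u\|^2+v_i\|u'\|^2\big)$$

for all vectors $u,u'$ and rotations $R$. Let $\lambda_0$ be the smallest eigenvalue of $H_0=k_s\mathcal L+\mathrm{diag}(v_i\lambda_{Ki})$. This is the eigenvalue in (1), where we read their Laplacian as carrying the weight $k_s$.

**Proposition 9.** Let the graph be undirected and let $K_{ci},K_{ei}$ be positive diagonal matrices. Suppose that, along a solution, all error angles are at most $\pi/2$ and

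$$\|V(g_{w0})-\mu^{poe(i)}\|\le\Delta_0+\tfrac\pi2L_\mu\max_{j\in\bar{\mathcal N}_i}\|e_{ej}\|. \tag{22}$$

If

$$\kappa_0:=\lambda_0-\tfrac\pi2L_\mu\min\{\lambda_P,\,1+\sqrt{\lambda_0/k_s}\}>0,$$

then $\limsup_{t\to\infty}\|e\|\le\sqrt{2n}\,\Delta_0/\underline\kappa$, where $\underline\kappa=\min\{\kappa_0,\min_i\lambda_{Ki}\}$.

Inequality (22) is the Euclidean form of Lemma 3(a). It has the same proof, combined with $\theta\le\frac\pi2\sin\theta$.

*Proof.* Let $S=\sum_i\big(\tfrac12X_i^2+\tfrac12Y_i^2+2-\cos\theta_{ei}-\cos\theta_{ci}\big)$. Then $\|e\|^2/2\le S\le\|e\|^2$. By (2),

$$\dot S=\sum_i\Big[e_{ci}^Tu_{ci}+(e_{ei}-\mathrm{Ad}_{R_{ci}^T}e_{ci})^Tu_{ei}+e_{ei}^T\mathrm{Ad}_{R_{ei}}V(g_{w0})\Big].$$

Substitute (6), and put $h_i=\|e_{ei}\|$. The terms containing $a_i$ sum to $-e_{ei}^Ta_i$. By (10), an edge $\{i,j\}$ contributes at most

$$-k_s\big[\|x_i-x_j\|^2+(\sin\theta_{ei}-\sin\theta_{ej})\sin(\theta_{ei}-\theta_{ej})\big]\le-k_s(h_i-h_j)^2.$$

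Here we used $\sin(a-b)\ge\sin a-\sin b$ for $0\le b\le a\le\pi/2$, and the triangle inequality. It follows that

$$\dot S\le-h^TH_0h-\sum_i\lambda_{Ki}\|e_{ci}\|^2+\tfrac\pi2L_\mu h^TM(h)+\sqrt n\,\Delta_0\|h\|.$$

The proof of (21) applies equally to $H_0$. Hence $\dot S\le-\underline\kappa\|e\|^2+\sqrt n\,\Delta_0\|e\|$. Therefore $\limsup S\le n\Delta_0^2/\underline\kappa^2$, which gives the claim. ∎

For scalar gains and $v_i=1$, the choice $R=I$, $u=q_iu'$ shows $\lambda_{Ki}\le d_i$. Thus $\lambda_0\le\lambda_H$. By Theorem 8(b), condition (1) implies $\frac\pi2L_\mu<L^*$. It is therefore strictly more restrictive than $L_\mu<L^*$ on every connected undirected network.

## 4. Examples

### 4.1 Complete Graph

Let $n\ge2$ drones form a complete graph in which only drone $1$ sees the target. Put $\zeta_1=n/d_1$ and $\zeta_j=n/d_1+1/k_s$ for $j>1$. Then $H\zeta=\mathbf 1$, and (11) and Lemma 5(b) give

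$$L^*=\Big(\frac n{d_1}+\frac1{k_s}\Big)^{-1}.$$

For fixed $k_s>L_\mu$, the required gain $d_1$ grows linearly in $n$. In contrast, $\lambda_0\le d_1/n$, so (1) requires $d_1$ of order at least $n^{3/2}$.

For instance, take $n=3$ with the simulation gains of Saito et al. (2022), namely $k_c=k_e=100$ and $k_s=70$. Condition (1) allows $L_\mu$ up to about $5.26$, whereas $L^*\approx13.46$.

### 4.2 A Network That Needs the Logarithm

Let $k_s=1$, $h\ge7$ and $A=h2^h$. Take a complete binary tree with leaves at level $1$ and root at level $h$, and build an undirected graph as follows.

- Replace each vertex by $A$ drones labeled $1,\dots,A$.
- Join all pairs of drones that belong to adjacent vertices.
- Join each non-root drone to the root drone with the same label, if they are not yet joined. We call these edges shortcuts.

Exactly the leaf drones see the target, with $d_i=2A$.

Without shortcuts, the vector $\psi$ equal to $2^{j/2}$ on level $j$ satisfies $H\psi\ge(3-2\sqrt2)A\psi$. Adding edges increases the quadratic form of $H$, so $\lambda_H\ge(3-2\sqrt2)A$.

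Now let $r$ equal $j$ on level $j$. The shortcuts give $M(r)=h\mathbf 1$. We have $(Hr)_i\le A$ below the root and $(Hr)_i\le2A+h2^h=3A$ at the root. Lemma 5(b) gives $L^*\le3\cdot2^h$.

Take $L=4\cdot2^h$. Since $\log(1+L)\le h$, we obtain

$$L>L^*\qquad\text{and}\qquad\lambda_H\ge0.04\,L\log(1+L/k_s).$$

By Theorem 7, no condition of the form $\lambda_H\ge CL$ with a universal constant $C$ is sufficient. The logarithm in (20) is optimal up to a constant factor, even for undirected graphs.

## 5. Conclusion

For scalar gains on a fixed strongly connected network, the nonlinear eigenvalue $L^*$ is the exact threshold for visual pursuit with a product of GP experts. Below it, small initial and prediction errors lead to ultimate errors proportional to the prediction error. Above it, arbitrarily accurate experts can leave a fixed error. A sufficient condition in terms of $\lambda_H$ needs only a logarithm of $L/k_s$, in place of the factor $\sqrt n$. The boundary case $L=L^*$, the exact threshold for general diagonal gains, and time-varying graphs or visibility sets are not settled here.
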